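# Heading-only Semi-autonomous Rotational Navigation for Rigid-body Networks: A Sharp Small-error Speed Limit for Passive Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper examines how far the stability guarantee of Terunuma, Nakamura and Hatanaka for human-in-the-loop attitude navigation extends when its hypotheses concern only the heading that the operator sees. We keep their virtual-leader architecture, with coupling gain $k$ and a synchronized start. The operator commands no rotation about the heading, is passive with respect to the heading error, satisfies boundedness and detectability conditions, and keeps that error at most $\alpha$. We first prove convergence under a bound on the command speed. We then construct a slightly faster, nonlinear, strictly passive operator that produces an attracting periodic motion. In this motion the displayed error stays below $\alpha$, while the robots repeatedly point almost opposite to the reference. Together these results show that the critical command speed is $4k/\alpha+O(k\alpha)$ as $\alpha\to0$. For every $\alpha<\pi/2$, we also give an explicit safe speed and an interface correction that removes the limit.

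## 1. Introduction

Semi-autonomous navigation lets one person guide many robots through a low-dimensional display while the robots coordinate the remaining motion. Its stability is commonly studied through passivity, following bilateral teleoperation (Anderson and Spong (1989)). This approach covers translational motion and planar attitudes, even for passivity-short operators (Hatanaka et al. (2024); Kanazawa et al. (2023)).

Terunuma et al. (2026a) brought the approach to $SO(3)$. Their operator watches the heading of a virtual leader, which is coupled to the network by an attitude synchronization law. They prove convergence when the operator is passive with respect to the full attitude error and keeps that error below a quarter turn. Both hypotheses involve the *twist*, that is, the rotation about the heading, although only the heading is displayed. In their experiment, the twist command is set to zero and the command speed is saturated. A subsequent paper develops the decoupling of autonomous motion for full poses (Terunuma et al. (2026b)). To our knowledge, it has not been decided whether the original architecture converges under hypotheses on the visible heading alone.

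In this paper, we show that the answer depends on the command speed. Moving the heading around a small circle generates twist, which is the classical coning effect (Goodman and Robinson (1958)). The synchronization law resists this twist, as in the phase-locking equation of Adler (1946). These two facts suggest a threshold but prove neither side of it. Below the threshold, the coupling can still inject energy into the heading errors. Above it, unlocking the twist costs energy, which a passive operator must recover in order to repeat the motion.

For coupling gain $k$, heading errors at most $\alpha$, and the conditions of Assumptions 1 and 2 below, the contributions are the following.

i) The supremum of the command speeds that guarantee convergence is shown to be $4k/\alpha+O(k\alpha)$ as $\alpha\to0$. In particular, no bound on the visible error suffices by itself.

ii) The obstruction is realized by a nonlinear, strictly passive operator that sees only the heading. It almost reverses the network in every period of an attracting periodic motion. At sufficiently high speed, it needs no initially stored energy.

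iii) For every $\alpha<\pi/2$, the speed $k\min\{1,2\cot\alpha\}$ is shown to be safe, and a twist compensation is shown to make every speed safe.

These results do not contradict the theorem of Terunuma et al. (2026a). They delimit its extension from the attitude error to the heading error.

## 2. Scenario and Objective

We use the model of Terunuma et al. (2026a). The network is represented by a quasi-average attitude $\bar R\in SO(3)$, and $\bar d=\bar R\mathrm e_3$ is its normalized average heading. The virtual leader has attitude $R_l$ and displayed heading $d=R_l\mathrm e_3$. The reference $d_r$ is constant, and we choose the inertial frame so that $d_r=\mathrm e_3$.

Let $u\in\mathbb R^3$ be the operator's spatial angular velocity command, and put
$$Q=\bar RR_l^\top,\qquad w=\mathrm{sk}(Q)^\vee,\qquad \mathrm{sk}(Q)=(Q-Q^\top)/2 .$$
Here $\hat xy=x\times y$, and $\vee$ is the inverse of $\wedge$. With gain $k>0$, equations (5)–(7) of that paper read
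$$\dot{\bar R}=-k\hat w\bar R,\qquad \dot R_l=(k\hat w+\hat u)R_l. \tag{1}$$
The control objective is
$$\lim_{t\to\infty}\|\bar d-d_r\|=0. \tag{2}$$

Let $(c,q)\in\mathbb R\times\mathbb R^3$ be a continuous unit quaternion of $Q$, with $c=1$ at a synchronized start. Then $w=2cq$, $\bar d=Qd$, and $\dot Q=-Q(2k\hat w+\hat u)$. Hence
$$\begin{aligned}
\dot d&=(kw+u)\times d,\\
\dot c&=2kc\|q\|^2+\tfrac12q^\top u,\\
\dot q&=-2kc^2q-\tfrac12(cu+q\times u).
\end{aligned}\tag{3}$$
This is a control system for $(d,Q)\in S^2\times SO(3)$, with target state $o=(d_r,I_3)$.

The visible error is
$$v=d\times d_r .$$
The original analysis instead uses $R_l\,\mathrm{sk}(R_l^\top R_r)^\vee$, written here in the inertial frame, where $R_r\mathrm e_3=d_r$. The two errors agree when $R_l^\top R_r$ is a rotation about an axis orthogonal to $\mathrm e_3$. In general, the latter also depends on the twist.

An *operator* is a system $\dot\xi=f(\xi,R_l)$, $u=g(\xi,R_l)$, with locally Lipschitz $f,g$, whose state evolves in a closed subset of a Euclidean space. Our convergence results allow this general dependence on $R_l$. Our example depends only on $d$.

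**Assumption 1** (operator with speed bound $U$).

- The command satisfies $u^\top d=0$ and $\|u\|\le U$.
- For every input and initial state, $\xi$ is bounded on $[0,\infty)$.
- Every solution that is bounded on all of $\mathbb R$ and has $u\equiv0$ also has $v\equiv0$.
- The operator is passive from $v$ to $u$: for each initial state there is $\beta\ge0$ such that, for every input,
$$\int_0^t v^\top u\,dt'\ge-\beta\qquad\forall t\ge0. \tag{4}$$

**Assumption 2** (trajectory with error bound $\alpha\in(0,\pi/2)$). Initially $\bar R=R_l$, and the angle between $d$ and $d_r$ never exceeds $\alpha$.

The first item of Assumption 1 and the synchronized start describe the experiment of Terunuma et al. (2026a). The other conditions are the heading counterparts of their Assumption 1.

Our objective is to determine
$$U^\star(\alpha)=\sup\{U>0:\ \text{Assumptions 1 and 2 imply (2)}\}.$$
This function is nonincreasing in $\alpha$. Throughout, $r=\tan(\alpha/2)$.

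## 3. Stability under a Bound on the Command Speed

This section derives lower bounds on $U^\star$. Rescaling time and $u$ leaves the integral in (4) unchanged. We therefore set $k=1$ in all calculations and lemmas, and restore $k$ in the theorems, propositions and corollaries.

Define the heading energy and the heading gap by
$$S=2-d_r^\top(d+\bar d)\ge0,\qquad \Delta=d_r^\top(\bar d-d).$$

**Lemma 1.** For any command $u$,
$$\dot S=-v^\top u-D,\qquad D:=d_r^\top\{w\times(d-\bar d)\}, \tag{5}$$
$$\dot\Delta=-v^\top u-2c^2\Delta. \tag{6}$$
Moreover, under Assumptions 1 and 2, $Q\to I_3$ implies (2).

*Proof.* We have $\dot{\bar d}=-w\times\bar d$ and $d_r^\top(u\times d)=v^\top u$, which give (5). Cayley's relation $q\times(\bar d+d)=c(\bar d-d)$ gives $w\times(\bar d+d)=2c^2(\bar d-d)$, and hence (6).

Suppose that $Q\to I_3$. The closed loop is autonomous and its trajectory is bounded, so its limit set consists of solutions bounded on $\mathbb R$. Along them $q\equiv0$, and (3) forces $u\equiv0$. Thus $v\equiv0$. Since $\alpha<\pi/2$, this means $\bar d=d=d_r$. ∎

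We next separate heading from twist, using stereographic coordinates of the kind introduced by Tsiotras and Longuski (1995). Represent a quaternion $(x_0,x_1,x_2,x_3)$ by $(x_0-ix_3,\ x_1+ix_2)\in\mathbb C^2$, and let $*$ denote complex conjugation. As long as $d,\bar d\ne-d_r$, the quaternions of $\bar R$ and $R_l$ have the form
$$p=\sqrt A\,e^{-i\bar\gamma/2}(1,a),\qquad l=\sqrt B\,e^{-i\gamma_l/2}(1,b),$$
where $A=1/(1+|a|^2)$ and $B=1/(1+|b|^2)$. Here $d_r^\top\bar d=2A-1$ and $d_r^\top d=2B-1$. The error bound in Assumption 2 is thus $|b|\le r$.

Let $u^\top d=0$ and $\omega=(R_l^\top u)_1+i(R_l^\top u)_2$. Then $c$ is the real inner product of $p$ and $l=(l_1,l_2)$, and (1) becomes
$$\dot p=c(l-cp),\qquad \dot l=c(p-cl)+\tfrac12(-l_2^*\omega,\ l_1^*\omega).$$
Put
$$\vartheta=(\bar\gamma-\gamma_l)/2,\qquad \mu=e^{i\gamma_l}\omega,\qquad C=\mathrm{Re}\{e^{i\vartheta}(1+a^*b)\}.$$
Then $|\mu|=\|u\|$ and $c=\sqrt{AB}\,C$. Differentiating $a=p_2/p_1$, $b=l_2/l_1$ and $\vartheta=\arg(l_1/p_1)$ yields
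$$\begin{aligned}
\dot a&=BCe^{i\vartheta}(b-a),\\
\dot b&=-ACe^{-i\vartheta}(b-a)+\mu/(2B),\\
\dot\vartheta&=-(A+B)C\sin\vartheta-\tfrac12\mathrm{Im}(b^*\mu).
\end{aligned}\tag{7}$$
The last term is the coning effect. Since $S=4-2A-2B$, we also obtain
$$D=4ABC\,\mathrm{Re}\{(Be^{-i\vartheta}b^*-Ae^{i\vartheta}a^*)(b-a)\}. \tag{8}$$

**Lemma 2.** Suppose that Assumptions 1 and 2 hold with $r<1/2$ and $rU\le2(1-4r^2)$. Then $|\vartheta|<\pi/4$ and $|a|\le\sqrt2\,r$ for all time.

*Proof.* Initially $a=b$ and $\vartheta=0$. If $|\vartheta|\le\pi/4$ and $|a|\le\sqrt2\,r$, then $C\ge(1-2r^2)/\sqrt2>0$. Whenever $C>0$ and $a\neq0$,
$$\frac{d|a|}{dt}\le BC(r-|a|\cos\vartheta). \tag{9}$$
Hence $|a|$ cannot exceed $\sqrt2\,r$ before $|\vartheta|$ first reaches $\pi/4$. At that time we would have
$$(A+B)C|\sin\vartheta|>\frac{1-2r^2}{1+2r^2}\ge1-4r^2\ge\frac{rU}2 .$$
By (7), $|\vartheta|$ would be strictly decreasing, a contradiction. ∎

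The dissipation $D$ can be negative in this region. The next proof compensates for it by storing energy in a corrected twist angle.

**Theorem 1.** There is an absolute constant $r_0>0$ with the following property. If $r\le r_0$ and
$$U\le \frac{2k}{r}(1-4r^2),$$
then Assumptions 1 and 2 imply (2).

*Proof.* We work in the region of Lemma 2, with $rU\le2$. All constants in $O(\cdot)$ are absolute. Define
$$z=b-a,\qquad y=z\cos\vartheta+ib\sin\vartheta,\qquad x=r|\sin\vartheta|,\qquad N=|y|+x.$$
Then $|z|\le\sqrt2N$.

We first estimate $D$. We have $B-A=O(r|z|)$, $AB^2C=\cos\vartheta+O(r^2)$, and
$$e^{-i\vartheta}b^*-e^{i\vartheta}a^*=z^*\cos\vartheta-i(a+b)^*\sin\vartheta=O(N).$$
Substitution in (8) gives
$$\begin{aligned}
D/4&=|z|^2\cos^2\vartheta+2\sin\vartheta\cos\vartheta\,\mathrm{Im}(b^*z)+O(r^2N^2)\\
&=|y|^2-|b|^2\sin^2\vartheta+O(r^2N^2)\\
&\ge|y|^2-x^2-O(r^2N^2).
\end{aligned}\tag{10}$$

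To control the term $-x^2$, introduce
$$\zeta=ae^{-i\vartheta}\cos\vartheta,\qquad \varphi=\vartheta+B\,\mathrm{Im}(\zeta^*z).$$
Note that $b-\zeta=e^{-i\vartheta}y$ and $\varphi=\vartheta+O(rN)$. By (7) and $rU\le2$,
$$\dot B=O(1),\qquad \dot\vartheta=O(1),\qquad \dot\zeta=O(r),\qquad \dot z=\mu/(2B)+O(|z|).$$
Therefore
$$\begin{aligned}
\dot\varphi&=-(A+B)C\sin\vartheta-\tfrac12\mathrm{Im}\{(b-\zeta)^*\mu\}+O(r|z|)\\
&=-2\sin\vartheta\cos\vartheta-\tfrac12\mathrm{Im}(e^{i\vartheta}y^*\mu)+O(rN).
\end{aligned}$$
In particular $r\dot\varphi=O(N)$. Since $r\sin\varphi=r\sin\vartheta+O(r^2N)$, the function $F=r^2(1-\cos\varphi)\ge0$ satisfies
$$\dot F\le-\sqrt2\,x^2+x|y|+O(r^2N^2). \tag{11}$$

Let $V=S+8F\ge0$. Equations (5), (10) and (11) give
$$\dot V\le-v^\top u-4\{(|y|-x)^2+(2\sqrt2-2)x^2\}+O(r^2N^2).$$
As $N=(|y|-x)+2x$, the Cauchy–Schwarz inequality shows that the expression in braces is at least $N^2/6$. For small $r$, it follows that
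$$\dot V\le-v^\top u-N^2/2 .$$
By (4), $\int_0^\infty N^2dt\le2(V(0)+\beta)$. The function $N$ is Lipschitz in time, so $N\to0$ by Barbalat's lemma. Thus $z\to0$, $\vartheta\to0$ and $Q\to I_3$. Lemma 1 completes the proof. ∎

We now turn to errors that are not small. Decompose $q=sd+h$, where $s=q^\top d$. For any command $u$, (3) gives
$$\dot s=-2c^2s+\tfrac12h^\top(u\times d)-\tfrac12c\,u^\top d. \tag{12}$$

**Proposition 1.** For every $\alpha\in(0,\pi/2)$, Assumptions 1 and 2 imply (2) if $U\le k\min\{1,2\cot\alpha\}$.

*Proof.* Put $\kappa=U/4\le1/4$, and define $c_0>0$ by $c_0^2=(1+\sqrt{1-4\kappa^2})/2\ge0.93$. Since $\dot c\ge2\|q\|(c\|q\|-\kappa)$ and $c(0)=1$, we have $c\ge c_0$ and $c\|q\|\le\kappa$ for all time.

Let $\|\cdot\|_T$ be the norm of $L^2(0,T)$. Multiplying (12) by $s$ and integrating from $s(0)=0$ gives
$$\|s\|_T\le\kappa c_0^{-2}\|h\|_T .$$
The formula $\bar d=d+2c\,q\times d+2q\times(q\times d)$ yields
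$$w\times(d-\bar d)=4c^2\|h\|^2d-4c^2sh+4c\|q\|^2\,h\times d .$$
The three terms are mutually orthogonal. Hence
$$D/4\ge c_0^2\|h\|^2\cos\alpha-\|h\|\,G\sin\alpha,$$
where
$$G^2:=c^4s^2+c^2\|q\|^4\le(1+\kappa^2)s^2+\kappa^2\|h\|^2.$$
Since $(1+\kappa^2)c_0^{-4}+1<9/4$, we get $\|G\|_T\le\frac32\kappa\|h\|_T$. Also $\kappa\sin\alpha\le\frac12\cos\alpha$. By (4) and (5),
$$S(0)+\beta\ge\int_0^TD\,dt\ge4(0.93-0.75)\cos\alpha\,\|h\|_T^2 .$$
Thus $h$ and $s$ are square integrable. Barbalat's lemma gives $q\to0$, and Lemma 1 applies. ∎

**Remark 1.** The experiment of Terunuma et al. (2026a) uses $U=1$ rad/s and $k=2.5$ or $3.0$. For operators satisfying Assumption 1, Proposition 1 then covers heading errors up to $78^\circ$ and $80^\circ$, respectively.

Equation (12) also shows how the interface can cancel the coning effect without knowing $d_r$.

**Proposition 2.** Replace $u$ in (1) by
$$u+\frac{h^\top(u\times d)}{c}\,d .$$
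Then Assumptions 1 and 2 imply (2) for every $\alpha\in(0,\pi/2)$ and every $U$.

*Proof.* While $c>0$, (12) becomes $\dot s=-2c^2s$, so $s\equiv0$. Hence $w=d\times\bar d$ and $\dot{\bar d}=d-(d^\top\bar d)\bar d$. This is the usual consensus law on the sphere (Olfati-Saber (2006)).

For $m=d_r^\top\bar d\ge0$ we have $\dot m\ge\cos\alpha-m$, so $m\ge\cos\alpha$ persists. The angle between $d$ and $\bar d$ is therefore at most $2\alpha$, and $c\ge\cos\alpha$ for all time.

The added term is orthogonal to $v$, so (5) holds with the operator's own $u$ and
$$D=(1-d^\top\bar d)\,d_r^\top(d+\bar d)\ge4\|q\|^2\cos\alpha .$$
As before, $q\to0$. The added term vanishes at $q=0$, so the limit-set argument of Lemma 1 applies. ∎

## 4. A Passive Decision Process That Reverses the Network

In this section, we return to the uncompensated system (1) and show that Theorem 1 is sharp up to a factor $1+O(r^2)$. We first design a maneuver that returns more energy to the operator than it costs. We then build an operator that repeats it.

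A piecewise continuous command is called *feasible* if $u^\top d=0$, $\|u\|\le U$, and the angle between $d$ and $d_r$ stays strictly below $\alpha$. A *half-turn state* is a state with $d=d_r$ and $c=0$. It is an equilibrium for $u=0$. Its *height* is
$$m=d_r^\top\bar d=1-2\|h\|^2 .$$

### 4.1 Reaching a Half-turn

**Lemma 3.** There are absolute constants $r_0,K>0$ such that, if $r\le r_0$ and $rU\ge2(1+Kr^2)$, a feasible command steers $o$ to a half-turn state of height $m<1$ in time $O(1/r)$.

*Proof.* We prescribe $b(t)$ and solve the second equation of (7) for $\mu$. The pair $(a,\vartheta)$ then obeys a smooth differential equation driven by $(b,\dot b)$. In the region $|b|\le r$, $|a|\le12r$, we have $C=\cos\vartheta+O(r^2)$, and so
$$\big|\dot\vartheta+\sin2\vartheta+B\,\mathrm{Im}(b^*\dot b)\big|\le K_1r^2, \tag{13}$$
$$|\mu|\le2B|\dot b|+O(r),\qquad \frac{d|a|}{dt}\le r+O(r^3). \tag{14}$$
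Here $K_1$ and the implied constants are absolute.

*Preparation.* Starting from $o$, use $b=b_0\sin^2\pi t$ for $t\in[0,1]$, where $|b_0|\le r/2$. Then $\vartheta\equiv0$, and $a$ stays on the segment from $0$ to $b_0$. The value $|a(1)|$ depends continuously on $|b_0|$, is independent of $\arg b_0$, and vanishes exactly when $b_0=0$. Thus we can reach $b=0$, $\vartheta=0$, $a=a_0$ for every $a_0$ in some disc about zero of radius at most $r/2$.

*Coning.* Put $\rho=r(1-r^2)$, and define $\Omega$ by
$$\frac{\rho^2\Omega}{1+\rho^2}=1+(K_1+1)r^2.$$
Move $b$ radially from $0$ to $\rho$ at speed $1/(2r)$. Next follow $b=\rho e^{-i\Omega t}$ for a duration $T$. Finally return radially to $0$ at speed $1/(2r)$.

On the radial legs $|\mu|\le1/r+O(r)$, and on the circle $|\mu|\le(2/r)(1+O(r^2))$. The command is therefore feasible for a suitable $K$, provided $|a|\le12r$. Each radial leg changes $\vartheta$ by $O(r^2)$ and $a$ by $O(r^3)$. On the circle, (13) gives
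$$\dot\vartheta\ge1-\sin2\vartheta+r^2. \tag{15}$$

Until $\vartheta=\pi/3$, inequality (9) gives $|a|\le2r$. Between $\vartheta=\pi/3$ and $\vartheta=2\pi/3$ we have $\dot\vartheta\ge1-\sqrt3/2$, so this passage takes less than $8$ time units. By (14), $|a|<11r$ during it. The estimates are thus valid up to the time $T_1$ at which $\vartheta=2\pi/3$, and on the return leg for every $T\le T_1$. The function $1-\sin2\vartheta$ has a single, quadratic zero in this range, so (15) gives $T_1=O(1/r)$.

The final value of $\vartheta$ is continuous in $T$. It is $O(r^2)$ for $T=0$ and $2\pi/3+O(r^2)$ for $T=T_1$. Some $T$ therefore gives $\vartheta=\pi/2$ at $b=0$, which is a half-turn state.

*Choice of $a_0$.* It remains to ensure that the final value of $a$ is nonzero. For each $T\ge0$, integrate backward along the three legs from $(a,\vartheta)=(0,\pi/2)$, and let $\Gamma(T)$ be the resulting initial value of $a$. The map $\Gamma$ is $C^1$ on the relatively open set where it is defined, so its image has zero area. Choose $a_0$ in the reachable disc but outside this image. Then the final $a$ is nonzero, and $m<1$. ∎

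### 4.2 Energy Extraction

Near a half-turn state, a small oscillation of the leader delivers energy to the operator. It also moves the network away from the reference. Write $\Pi=I_3-dd^\top$.

**Lemma 4.** Fix $m_0\in(-1,1)$. For all sufficiently small $\delta>0$ and every half-turn state of height $m\le m_0$, a feasible command of size $O(\delta)$ on $[0,1]$ leads to a half-turn state of height $m'$, with
$$\int_0^1v^\top u\,dt=4\delta^2+O(\delta^3),\qquad 1+m'=(1-2\delta^2)(1+m)+O(\delta^3). \tag{16}$$
The command may instead be chosen to end at $d=d_r$, $c=\delta^2$, with the same estimate of the integral. The implied constants depend only on $m_0$.

*Proof.* Use $u=\Pi\nu(t)$ with $\nu\perp d_r$. At the given equilibrium, the linearization of (3) contains the closed subsystem
$$\dot v=-2ch-\nu,\qquad \dot c=2c+\tfrac12h^\top\nu, \tag{17}$$
where $h$ is constant and $\|h\|^2\ge(1-m_0)/2$. The variable $Y=h^\top v+2c$ satisfies
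$$\dot Y=2(2-\|h\|^2)c .$$
Thus $h^\top\nu$ controls the chain $(c,Y)$, and the other component of $\nu$ directly controls the other component of $v$. Hence (17) is controllable.

Fix a smooth function $c_1$, compactly supported in $(0,1)$, with $\int c_1=0$ and $\int c_1^2=1$. Under the input
$$\nu_1=2(\dot c_1-2c_1)h/\|h\|^2,$$
system (17) starts and ends at zero, with $c=c_1$ and $v$ parallel to $h$. Since $cY$ is a multiple of the derivative of $Y^2$,
$$\int_0^1 v^\top\nu_1\,dt=-2\int_0^1c\,h^\top v\,dt=-2\int_0^1c(Y-2c)\,dt=4 .$$

Let $\nu^1,\nu^2,\nu^3$ be the minimum-energy inputs that steer (17) from zero to the three coordinate vectors. They depend smoothly on $h$. Apply $\nu=\delta\nu_1+\sum_j\epsilon_j\nu^j$ to the nonlinear system. Its endpoint $(v,c)$ is a smooth function of the form $\epsilon+O(\delta^2+\|\epsilon\|^2)$. The implicit function theorem gives $\epsilon=O(\delta^2)$ for either endpoint $(0,0)$ or $(0,\delta^2)$. This holds uniformly, because the half-turn states with $m\le m_0$ form a compact set.

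The signals $v,c,u$ equal $\delta$ times their linear counterparts, up to $O(\delta^2)$. This proves feasibility and the first part of (16). Finally, $\Delta=m-1+O(\delta)$ during the motion, so (6) gives
$$m'-m=-4\delta^2-2\delta^2(m-1)+O(\delta^3),$$
which is the second part. ∎

**Lemma 5.** Under the conditions of Lemma 3, let $\eta>0$ and let $\mathcal N$ be an open neighborhood of $o$. Some feasible command steers $o$ into $\mathcal N$, satisfies $\int v^\top u\,dt>0$, and produces $d_r^\top\bar d<-1+\eta$ at some time. It can be chosen so that the integral of $v^\top u$ over every initial time interval is at least $-K_2r$, with $K_2$ absolute.

*Proof.* First apply Lemma 3. Since $\Delta\le1-d_r^\top d\le2r^2$, equation (6) gives
$$\int_0^tv^\top u\,dt'\ge-2r^2(1+2t)\ge-O(r)$$
during this stage.

Choose $m_0\in(0,1)$ no smaller than the height reached, and apply Lemma 4 repeatedly with a fixed small $\delta$. By (16), the condition $m\le m_0$ is preserved, and $\limsup(1+m)=O(\delta)<\eta$. Each repetition adds at least $2\delta^2$ to the integral. Within a repetition the integral varies by $O(\delta^2)$, which we make smaller than $r$. After finitely many repetitions, the integral is positive and $m<-1+\eta$.

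Make one more repetition, ending at $d=d_r$, $c=\delta^2$. Then apply $u=-\Pi w$, which has norm at most $1\le U$. By (3), $d$ stays at $d_r$, so the integral no longer changes. Moreover,
$$\dot c=2c\|q\|^2-c\|h\|^2\ge c(1-c^2).$$
Hence $c\to1$, and the state enters $\mathcal N$. ∎

### 4.3 Operator Model and Passivity Analysis

The operator below consists of a clock and an energy tank, a device familiar from teleoperation (Franken et al. (2011)).

**Theorem 2.** There are absolute constants $r_0,K>0$ with the following property. Let $r\le r_0$, $\eta>0$ and
$$U\ge\frac{2k}{r}(1+Kr^2).$$
Then there is a smooth operator, with a clock $\tau$ and a scalar state $E\ge0$, such that:

(a) Its only input is $d$, and it satisfies Assumption 1. It is strictly passive, in that $\dot E=v^\top u-\varepsilon(\|v\|^2+E)$ for some $\varepsilon>0$.

(b) Every closed-loop solution with $\tau(0)=0$, $E(0)$ sufficiently large, and $(d,Q)(0)$ in a neighborhood of $o$ keeps the displayed error below $\alpha$. Along all these solutions, $(d,Q,\tau,E)$ converges to the same periodic motion.

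(c) Each of these solutions satisfies $d_r^\top\bar d<-1+\eta$ at some time in every period.

*Proof.* Each period consists of a maneuver on $[0,T_p]$ and a rest phase on $[T_p,T]$.

*Rest phase.* Under $u=Uv$, the linearization of (3) at $o$ is
$$\dot v=-Uv-w_\perp,\qquad \dot w_\perp=-Uv-2w_\perp,\qquad \dot w_3=-2w_3,$$
where $w_\perp$ is the part of $w$ orthogonal to $d_r$. Each $2\times2$ block has trace $-U-2$ and determinant $U$, so $o$ is locally exponentially stable.

In the rest phase we use $u=\lambda(\tau)Uv$. The smooth function $\lambda$ vanishes on $[0,T_p]$, equals $1$ on $[T_p+1,T-1]$, and has monotone ramps of fixed shape, returning to $0$ at $T$. The state $o$ is an equilibrium for every value of $\lambda$. Hence there is a neighborhood $\mathcal N$ of $o$, independent of $T_p$ and $T$, from which the rest phase keeps the error below $\alpha$. On $\mathcal N$, the transition map of this phase tends to the constant $o$ in the $C^1$ sense as $T-T_p\to\infty$.

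*Maneuver.* Take the command of Lemma 5 for this $\mathcal N$, and let $T_p$ be its duration. Approximate it in $L^1$ by a smooth function $u^\circ$, supported in $(0,T_p)$, with $\|u^\circ\|\le U$. Apply $u=\Pi u^\circ$.

By continuous dependence, the conclusions of Lemma 5 persist for all initial states in a small closed coordinate ball $\mathcal B$ about $o$. On $\mathcal B$, the total integral of $v^\top u$ is at least some $J>0$, and its partial integrals are at least $-L$, where $L=(K_2+1)r$. The rest phase preserves both bounds, since $v^\top u\ge0$ there.

For large $T$, the period map is a contraction of $\mathcal B$ into itself. Its fixed point gives a periodic motion attracting all solutions from $\mathcal B$. These solutions satisfy the error bound and (c).

*Operator.* Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ for $E\le r/2$ and to $1$ for $E\ge r$. For $0<\varepsilon<U$, define
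$$\begin{aligned}
\dot\tau&=1\pmod T,\qquad \dot E=v^\top u-\varepsilon(\|v\|^2+E),\\
u&=\chi(E)\{\Pi u^\circ(\tau)+\lambda(\tau)Uv\}+(1-\chi(E))Uv .
\end{aligned}\tag{18}$$
The clock can be realized on a circle in $\mathbb R^2$.

The supports of $u^\circ$ and $\lambda$ are disjoint and $\|v\|\le1$, so $\|u\|\le U$. Also $u^\top d=0$. At $E=0$ we have $\dot E=(U-\varepsilon)\|v\|^2\ge0$, and in general $\dot E\le U-\varepsilon E$. Thus $E$ is nonnegative and bounded for every input, and (4) holds with $\beta=E(0)$. If $u\equiv0$ on a solution bounded on $\mathbb R$, then $\dot E\le-\varepsilon E$ forces $E\equiv0$, and hence $v\equiv0$. This proves (a).

It remains to show that the tank never interrupts the motion. Put $E_1=L+2r$, and choose $\varepsilon$ so that
$$\varepsilon T(E_1+UT+1)<\min\{r,J\}.$$
Suppose that a period starts at time $0$ with $(d,Q)\in\mathcal B$ and $E\ge E_1$. For $t\le T$, variation of constants gives
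$$E(t)\ge E_1+\int_0^tv^\top u\,dt'-\varepsilon T(E_1+UT+1).$$
As long as $\chi=1$, the right-hand side exceeds $r$. Hence $\chi=1$ throughout the period, and $E(T)\ge E_1$. By induction, $\chi=1$ forever.

Finally, $E$ obeys a stable linear equation with asymptotically periodic forcing, so it also converges to a periodic function. This proves (b) and (c). ∎

The initial energy in Theorem 2 can instead be collected from an ordinary initial heading error, at the price of a higher speed.

**Corollary 1.** Let $0<\theta_0\le\alpha<\pi/2$ and $\eta>0$, and fix a synchronized initial state with heading error $\theta_0$. For some finite $U$, an operator of the form (18), started with $E=0$ and hence $\beta=0$, keeps the displayed error at most $\alpha$ and produces $d_r^\top\bar d<-1+\eta$ at arbitrarily large times.

*Proof.* Carry out the preceding construction for a smaller error bound, chosen so that $E_1<(1-\cos\theta_0)/2$. This is possible because $E_1=O(r)$. Start the clock at $\tau=T_p+1$. Until $\tau=T-1$, the command is $u=Uv$, whatever the value of $E$.

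The motion is then planar. The angles $\theta$ and $\bar\theta$ of $d$ and $\bar d$ from $d_r$ satisfy
$$\dot\theta=\sin(\bar\theta-\theta)-U\sin\theta,\qquad \dot{\bar\theta}=\sin(\theta-\bar\theta).$$
The set $0\le\theta\le\bar\theta\le\theta_0$ is invariant. LaSalle's principle applied to $\theta+\bar\theta$ shows that both angles tend to zero. Also,
$$v^\top u=U\sin^2\theta\ge\frac d{dt}\cos\theta .$$
Choosing $T$ large and then $\varepsilon$ small, we obtain $(d,Q)\in\mathcal B$ and $E\ge E_1$ at $\tau=T$. From then on, the proof of Theorem 2 applies. ∎

We can now state the threshold.

**Theorem 3.** For every $\alpha\in(0,\pi/2)$,
$$k\min\{1,2\cot\alpha\}\le U^\star(\alpha)<\infty .$$
There are absolute constants $r_0,K>0$ such that, for $r=\tan(\alpha/2)\le r_0$,
$$\frac{2k}{r}(1-4r^2)\le U^\star(\alpha)\le\frac{2k}{r}(1+Kr^2).$$
In particular, $U^\star(\alpha)=4k/\alpha+O(k\alpha)$ as $\alpha\to0$.

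*Proof.* The lower bounds are Proposition 1 and Theorem 1. The neighborhood in Theorem 2 contains synchronized states. With $\eta=1$, the corresponding solutions satisfy Assumptions 1 and 2 and violate (2), which gives the upper bound. Finiteness for larger $\alpha$ follows from monotonicity. Finally, $1/r=2/\alpha+O(\alpha)$. ∎

## 5. Conclusion

This paper studied the virtual-leader architecture under hypotheses on the displayed heading, with a synchronized start and no commanded twist. For small error bounds $\alpha$, the convergence guarantee extends up to the command speed $4k/\alpha+O(k\alpha)$ and no further. A slightly faster strictly passive operator can almost reverse the network in every period while the displayed error remains small. Saturating the command and compensating the twist each restore the guarantee.

The exact value of $U^\star(\alpha)$ for a fixed $\alpha$ is not determined here. The operator in Theorem 2 is a nonlinear worst case, and we do not claim that people behave this way. Whether linear passive operator models admit a larger speed remains open.

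## References

Adler, R. (1946). A study of locking phenomena in oscillators. *Proceedings of the IRE*, 34(6), 351–357.

Anderson, R.J. and Spong, M.W. (1989). Bilateral control of teleoperators with time delay. *IEEE Transactions on Automatic Control*, 34(5), 494–501.

Franken, M., Stramigioli, S., Misra, S., Secchi, C., and Macchelli, A. (2011). Bilateral telemanipulation with time delays: A two-layer approach combining passivity and transparency. *IEEE Transactions on Robotics*, 27(4), 741–756.

Goodman, L.E. and Robinson, A.R. (1958). Effect of finite rotations on gyroscopic sensing devices. *Journal of Applied Mechanics*, 25, 210–213.

Hatanaka, T., Mochizuki, T., Sumino, T., Maestre, J.M., and Chopra, N. (2024). Human modeling and passivity analysis for semi-autonomous multi-robot navigation in three dimensions. *IEEE Open Journal of Control Systems*, 3, 45–57.

Kanazawa, R., Murao, T., and Kawai, H. (2023). Pose synchronization for semi-autonomous dynamic robotic swarms with a passivity-short human operator. In *IECON 2023*, 1–6.

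Olfati-Saber, R. (2006). Swarms on sphere: A programmable swarm with synchronous behaviors like oscillator networks. In *Proceedings of the 45th IEEE Conference on Decision and Control*.

Terunuma, R., Nakamura, Y., and Hatanaka, T. (2026a). Passivity-based semi-autonomous rotational motion navigation for rigid-body networks: Stability and human passivity analysis. arXiv:2605.24731.

Terunuma, R., Onishi, Y., Monden, Y., Mammarella, M., Hatanaka, T., and Dabbene, F. (2026b). Stealthy control: Semi-autonomous motion navigation for rigid-body networks on $SE(3)$. arXiv:2612.36339.

Tsiotras, P. and Longuski, J.M. (1995). A new parameterization of the attitude kinematics. *Journal of the Astronautical Sciences*, 43(3), 243–262.
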